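# What a Graph Can Teach an Encoder: Multi-scale Neighborhood Prediction Matches Noisy Labels up to the Kesten–Stigum Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a text encoder to predict clustered graph neighborhoods, as in the GIANT framework of Chien et al. (2022), produces strong node features without labels. We ask how much supervision a graph supplies, and for which features. We answer both questions for sparse block models with *arbitrary* raw node attributes. Every such model has a canonical partition of its node types, which we call the Kesten–Stigum partition. We prove that an unlabeled graph on $n$ nodes is worth $\Omega(n)$ noisily labeled examples for learning this partition. The result is a polynomial-time black-box reduction, valid for every attribute distribution and every noise-tolerant learner. It alternates label clustering with neighborhood prediction, and it can learn distinctions that lie exponentially far below the Kesten–Stigum threshold of the graph. Two lower bounds complement it, on an attribute model that can be learned from $m$ labels. Local self-supervision, including link prediction with any decoder, needs $m^{2-o(1)}$ nodes to pass the coarser Weisfeiler–Leman partition in the statistical query model. Outside a critical case, passing the Kesten–Stigum partition with fewer than $m^{2-o(1)}$ nodes would solve a testing problem that we prove hard for low-degree algorithms.

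## 1 Introduction

In many graph learning problems the nodes carry raw text, and the map from text to numerical features must itself be learned. Chien et al. (2022) proposed to let the graph supervise this step. Their method, GIANT, regards every node as a label, clusters these labels hierarchically, and fine-tunes a language model to predict which clusters contain a node's neighbors. In their experiments it outperforms both graph-agnostic features and link prediction.

Their analysis shows that one round of averaging separates two Gaussian classes when the average degree is $\omega(\sqrt{n\log n})$. No encoder is learned in that analysis, so the central questions remain. Can a graph replace labels? Which features can it teach? Why should clustering and multiple scales do better than predicting links?

We study these questions at bounded average degree, where even a perfect clustering method misclassifies a constant fraction of the nodes. We make four contributions.

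**1.** We show that every block model has a unique coarsest partition $S_{\rm KS}$ of its types that is equitable and Kesten–Stigum stable (Proposition 3.2).

**2.** We prove that any learner that finds the classes of $S_{\rm KS}$ from $m$ noisy labels can instead be trained on an unlabeled graph with $O(m)$ nodes (Theorem 4.2). The overhead does not depend on the attribute distribution, its dimension, the learner or the target error.

**3.** We prove a quadratic separation between this form of neighborhood prediction and all local statistical query methods, including link prediction (Theorem 4.4).

**4.** We give a low-degree lower bound showing that $S_{\rm KS}$ is the limit of constant-overhead learning, except at criticality (Theorem 4.5).

The Appendix contains complete proofs.

## 2 Background and related work

**General notation.** Matrices are bold capitals. Types lie in $[q]$ and have a positive prior $\pi$. For a partition $R$ of $[q]$, $R(a)$ is the class of $a$. For a class $s$, put $\pi_s=\sum_{a\in s}\pi_a$ and $\pi(a|s)=\pi_a/\pi_s$. A function is *$R$-measurable* if it is constant on each class. A set is $R$-measurable if it is a union of classes. The constant $C$ may change from line to line, and never depends on $n$ or on the attribute dimension.

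**Theory of graph self-supervision.** Arora et al. (2019) and HaoChen et al. (2021) show that a small contrastive loss implies good downstream features. Chen et al. (2026) prove such a guarantee for link prediction in dense block models. These results assume that the loss has been made small. We ask how large the graph must be for an efficient procedure to find the features.

Sharp thresholds are known for Gaussian attributes (Deshpande et al., 2018; Lu & Sen, 2023), and Baranwal (2026) studies the value of depth when the attribute laws are known. The closest model is the neural-prior block model of Duranthon & Zdeborová (2023), where types are functions of attributes. They analyze a perceptron on Gaussian inputs by methods of statistical physics.

**The Kesten–Stigum threshold.** Efficient weak recovery above this threshold was predicted by Decelle et al. (2011) and proved by Massoulié (2014), Mossel et al. (2018) and Abbe & Sandon (2018). Liu et al. (2021) prove it for models in which part of each type is exactly visible. Our stability condition for a *given* partition is their criterion in symmetric form. Our path statistics follow Mossel et al. (2018) and Hopkins & Steurer (2017). Low-degree lower bounds for the graph alone appear in Hopkins & Steurer (2017) and Kunisky (2024).

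**Learning with noisy labels.** Random classification noise was introduced by Angluin & Laird (1988), and every statistical query learner tolerates it (Kearns, 1998). Blum & Mitchell (1998) observed that a weak predictor built from a conditionally independent view supplies noisy labels. For two types, our reduction is essentially their idea combined with weak recovery. Alternating between pseudo-labeling and encoder training is also common in practice (Caron et al., 2018; Zhao et al., 2023).

With more types, three obstacles arise. Pseudo-label errors depend on the finer type, so they are not random classification noise. A learned encoder gives inexact side information with an unknown error pattern. Finally, we must control *which* distinction a clustering reveals, since the learner may be unable to represent any other.

## 3 Methods

Fix $\pi$ and a symmetric nonnegative $q\times q$ matrix $\mathbf B$, both known to the algorithm. The pairs $(T_i,y_i)$, $i\in[n]$, are independent draws from an unknown distribution $\mathcal D$ with $y_i\sim\pi$. Here $T_i$ is the raw attribute and $y_i$ is the hidden type. Given these pairs, the edges are independent, with
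$$\mathbf A_{ij}\sim \mathrm{Ber}(\mathbf B_{y_iy_j}/n).$$
We observe $\mathbf A$ and $(T_i)$, and output an encoder $\Phi$ that acts on raw attributes alone.

**Stable partitions.** Let $(\mathbf Mf)(a)=\sum_b\mathbf B_{ab}\pi_bf(b)$. This operator is self-adjoint on $L^2(\pi)$. For a partition $R$, let $\mathbf B^R_{ab}$ be the $\pi\otimes\pi$-average of $\mathbf B$ over $R(a)\times R(b)$. Put
$$\Delta_{ab}=\mathbf B_{ab}/\mathbf B^R_{ab}-1,$$
with $\Delta_{ab}=0$ if $\mathbf B^R_{ab}=0$. On pairs of types from a common class $s$, define the probability measure $\mu(a,a')=\pi_s\pi(a|s)\pi(a'|s)$. Let $\mathbf K_R$ be the self-adjoint operator on $L^2(\mu)$ with kernel
$$\mathbf K_R\big((a,a'),(b,b')\big)=\mathbf B^R_{ab}\,\Delta_{ab}\,\Delta_{a'b'},$$
and let $\rho(R)=\|\mathbf K_R\|$.

**Definition 3.1.** A partition $R$ is *equitable* if $\mathbf M$ preserves the $R$-measurable functions. Equivalently, $\sum_{b\in s}\pi_b\Delta_{ab}=0$ for all types $a$ and classes $s$. It is *stable* if it is equitable and $\rho(R)\le1$.

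The number $\rho(R)$ is the signal-to-noise ratio that remains once every node's $R$-class is revealed. For the one-class partition with equal expected degrees, it is the usual Kesten–Stigum ratio.

**Proposition 3.2.** *There is a stable partition $S_{\rm KS}$ that every stable partition refines.*

In particular, $S_{\rm KS}$ refines the coarsest equitable partition $S_{\rm WL}$, which is the output of Weisfeiler–Leman color refinement on the types.

**Multi-scale neighborhood prediction.** The algorithm uses constants $\gamma,\kappa,L>0$. Set aside training batches $V_1,\dots,V_{q-1}$, each of size $2\lfloor\gamma n/(2q)\rfloor$. The remaining nodes $V_0$ play the role of GIANT's labels.

A *run* maintains a partition $R$, initially with one class, and a predictor $\hat s(T)$ of $R(y)$. It stops when $R=S_{\rm KS}$ or the batches are exhausted. In round $t$ it chooses a type $c$, a threshold $\theta\in\kappa\mathbb Z\cap[0,\max\mathbf B]$ and an $S_{\rm KS}$-measurable set $E$.

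*Step 1: cluster the labels.* If $R$ is not equitable, put $U=\{j\in V_0:\hat s(T_j)=R(c)\}$.

Otherwise $\rho(R)>1$, by Proposition 3.2. Let $\ell$ be the least even integer with $\rho(R)^\ell\ge n^4$. Draw a guess $c_j\sim\pi(\cdot|\hat s(T_j))$ for each $j\in V_0$. For a sequence $\alpha=(j_0,\dots,j_\ell)$ of distinct nodes of $V_0$, set
$$w(\alpha)=\mathbb E_{a_1,\dots,a_{\ell-1}}\prod_{i=1}^{\ell}\Big(\mathbf A_{j_{i-1}j_i}-\frac{\mathbf B^R_{a_{i-1}a_i}}{n}\Big)\Delta_{a_{i-1}a_i}.\tag{1}$$
Here $a_0=c_{j_0}$, $a_\ell=c_{j_\ell}$, and the other $a_i\sim\pi(\cdot|\hat s(T_{j_i}))$ are fresh independent guesses. Let $\mathbf W_{ij}$ be the sum of $w(\alpha)$ over sequences from $i$ to $j$.

Multiply $\mathbf W$ by a standard Gaussian vector, rescale the result to squared norm $n$, and clip its entries to $[-L,L]$. Call this vector $v$. Put each $j$ in $U$ independently with probability $\frac12(1+1\{c_j=c\}v_j/L)$.

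*Step 2: turn neighborhoods into targets.* For $i\in V_t$, let $N_i$ be the number of neighbors of $i$ in $U$. From $\theta$ and half of these counts, construct the function $F:\mathbb N\to[0,1]$ of Appendix E. Give each node in the other half a target drawn from $\mathrm{Ber}(F(N_i))$.

*Step 3: train.* Run the supervised learner for $E$ on these examples to obtain a classifier $h_t$. Split the classes of $R$ by $E$. Let $\hat s(T)$ be the class whose memberships in the chosen sets are $h_1(T),\dots,h_t(T)$, or an arbitrary class if there is none.

There are only constantly many sequences of choices. The algorithm executes all of them and outputs the vector $\Phi(T)$ of all the trained classifiers.

## 4 Theoretical analysis

**A graph versus labels.** Our only hypothesis on the attributes is that learning from noisy labels is possible.

**Assumption 4.1.** For each $S_{\rm KS}$-measurable set $E$ we have a learner $\mathcal L_E$ with the following guarantee. It receives $m$ independent examples $(T,x)$, where $(T,y)\sim\mathcal D$ and the bit $x$ satisfies $\mathbb P(x=1_E(y)\mid T,y)=\frac12+\eta$. With probability at least $1-\delta$, it returns $h$ such that $\mathbb P(h(T)\ne1_E(y))\le\varepsilon$.

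**Theorem 4.2.** *For every $(\pi,\mathbf B)$ and $\delta>0$ there are positive constants $\eta,\varepsilon_0,C,d$ with the following property. Let $\mathcal D$ be any distribution satisfying Assumption 4.1 with some $m\ge1$ and $\varepsilon\le\varepsilon_0$, and let $n\ge Cm$. With probability at least $1-q\delta$, multi-scale neighborhood prediction returns an encoder $\Phi$ with values in $\{0,1\}^d$ such that, for some map $g$,*
$$\mathbb P_{(T,y)\sim\mathcal D}\big(g(\Phi(T))\ne S_{\rm KS}(y)\big)\le q\varepsilon .$$
*It uses at most $d$ calls to the learners, $O(n)$ evaluations of their outputs, and $\mathrm{poly}(n)$ further time.*

The error is measured on new attributes that have no edges, and $\varepsilon$ may tend to zero. Since $d$ is constant, $O(1/\varepsilon)$ labeled nodes suffice downstream to select a map $g$ with error $O(\varepsilon)$. Conversely, the observed data can be simulated from $n$ correctly labeled examples, so a graph is never worth more than $n$ of those.

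**Link versus neighborhood prediction.** Our lower bounds use attributes whose signal is spread over $k$ unknown keywords.

*The keyword model.* Fix an equitable partition $S$. For each class $\sigma$, split $\mathbb R$ into sets $I_a$, $a\in\sigma$, each a finite union of intervals with standard Gaussian measure $\pi(a|\sigma)$. We require every nonempty proper subfamily to have a union with nonzero Gaussian first moment. Appendix F constructs such sets.

Let $u\in\mathbb R^{k^3}$ have entries $k^{-1/2}$ on a uniformly random set of $k$ coordinates and zeros elsewhere. An attribute is $T=(\sigma,z)$, where $\sigma$ has probability $\pi_\sigma$ and $z\sim N(0,\mathbf I)$ is independent of $\sigma$. Its type is the $a\in\sigma$ for which $\langle u,z\rangle\in I_a$. The law of $T$ does not depend on $u$, so graph-agnostic methods learn nothing about $u$.

**Proposition 4.3.** *In the keyword model, every $E\subseteq[q]$ has a learner as in Assumption 4.1 with $\varepsilon=0$ and $m=O(\eta^{-2}k\log(k/\delta))$. The learner runs in polynomial time.*

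By Theorem 4.2, a graph on $O(k\log k)$ nodes therefore teaches all of $S_{\rm KS}$.

We say that an encoder with a bounded number of output bits *learns $E$* if some function of it predicts $1_E(y)$ with error at most $\varepsilon_1$. Here $\varepsilon_1>0$ is a sufficiently small constant, independent of $k$ and $n$.

*Local learners.* Around a typical node, the graph converges to a branching process. In it, a node of type $a$ has $\mathrm{Poi}(\mathbf B_{ab}\pi_b)$ children of type $b$, and attributes are drawn independently given the types. Fix $r$. A *local learner* adaptively submits $[-1,1]$-valued functions of $r$ independent attributed trees of depth $r$, with types hidden. It receives each expectation up to an adversarial error of $n^{-1/2}$.

This is the statistical query model of training by local averages. It covers clipped gradient steps for link prediction with any decoder, and for local losses of any fixed-depth graph neural network.

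**Theorem 4.4.** *Let $S$ be equitable and let $E$ not be $S$-measurable. Fix $\xi\in(0,1]$ and let $n\le k^{2-\xi}$. For every local learner making at most $\exp(k^{\xi/3})$ queries in the keyword model, there are valid answers under which it learns $E$ with probability $o(1)$ as $k\to\infty$.*

Take $S=S_{\rm WL}$. Whenever $S_{\rm KS}\ne S_{\rm WL}$, long-range label clustering reduces the required number of nodes from at least $k^{2-o(1)}$ to $O(k\log k)$. This is the gap between $k$ and $k^2$ familiar from sparse PCA (Berthet & Rigollet, 2013).

**Optimality of the Kesten–Stigum partition.** Let $S$ be equitable with $\rho(S)<1$, and fix $\beta\in(0,1)$ with $(1+\beta)\rho(S)<1$. Let $\mathbb P$ be the law of the observed data in the keyword model on $\lfloor(1+\beta)n\rfloor$ nodes, with edge probabilities $\mathbf B_{y_iy_j}/n$. Let $\mathbb Q$ be the same law with $\mathbf B^S$ in place of $\mathbf B$.

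A statistic has *degree at most $D$* if it is a sum of terms in $L^2(\mathbb Q)$, each depending on the classes $(\sigma_i)$ and on at most $D$ of the variables $z_i,\mathbf A_{ij}$. A whole vector $z_i$ counts as one variable, so arbitrary encoders may be applied to it.

**Theorem 4.5.** *Fix $\xi\in(0,1]$ and let $n\to\infty$ with $n\le k^{2-\xi}$.*

*(i) Every statistic $X$ of degree at most $n^{\xi/10}$ satisfies $|\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X|\le C\sqrt{\mathrm{Var}_{\mathbb Q}X}$.*

*(ii) Let $E$ not be $S$-measurable. An algorithm that learns $E$ from $n$ nodes with probability $p$ yields, with polynomial overhead, a test that accepts with probability at least $p-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.*

Suppose $\rho(S_{\rm KS})\ne1$ and take $S=S_{\rm KS}$. Extending Theorem 4.2 to even one further set $E$ would then distinguish two laws that no statistic of degree $n^{\xi/10}$ strongly separates. As usual, this is evidence of hardness, not a lower bound against all polynomial-time algorithms.

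## 5 Examples

**Two communities.** Take equal priors, with rate $a$ within communities and $b$ between them. Then $S_{\rm WL}$ has one class, and $S_{\rm KS}$ separates the communities exactly when $(a-b)^2>2(a+b)$. Homophily and heterophily play the same role.

For $y=\operatorname{sign}\langle u,z\rangle$, a graph on $O(k\log k)$ nodes suffices above this threshold. Strictly below it, Theorem 4.5 applies up to $k^{2-\xi}$ nodes. Local learners need $k^{2-o(1)}$ nodes on both sides.

**A deep hierarchy.** Let the types be uniform on $\{\pm1\}^H$, and put
$$\mathbf B_{yy'}=\bar d\Big(1+\sum_{j=1}^H\theta_j\,y_jy_j'\,1\{y_{<j}=y'_{<j}\}\Big),\qquad \bar d\,\theta_j^2=3\cdot2^{j-2},$$
where $\bar d$ is a large constant. Let $R_i$ record the first $i$ bits. This partition is equitable, and $\Delta$ vanishes between different classes.

Within a class, the level-$j$ term of $\Delta$ is an orthogonal projection multiplied by $\theta_j2^{i+1-j}/\Theta_i$, where $\Theta_i=1+\theta_1+\dots+\theta_i$. Given $R_i$, level $j>i$ therefore has signal-to-noise ratio $3\cdot2^{i-j}/\Theta_i$.

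In the graph alone, level $j$ has ratio $3\cdot2^{-j}$, so only the first level is above the threshold. Given $R_i$, however, level $i+1$ has ratio close to $3/2$. By Lemma C.1(ii) and induction, $S_{\rm KS}$ separates all $2^H$ types. Each trained level makes the next one visible, and the whole hierarchy is learned with constant overhead.

**Larger degrees.** Multiplying $\mathbf B$ by a constant multiplies every $\rho(R)$ by that constant, and $\rho(R)=0$ only if $\mathbf B=\mathbf B^R$. So if $\mathbf B$ has distinct rows, a sufficiently large constant degree makes $S_{\rm KS}$ separate all types.

# Appendix

## A Conclusions

A sparse graph can replace noisy labels at constant overhead for all features determined by its Kesten–Stigum partition. Long-range clustering gives the quadratic gain over local objectives. Clustering again with the trained encoder gives access to the finer scales.

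Our algorithm differs from the GIANT implementation in both respects, and its constants are not intended to be practical. The lower bounds hold in restricted computational models, and the converse at $\rho(S_{\rm KS})=1$ remains open.

## B Proof of Theorem 4.2

For $U\subseteq V_0$, define the *rates*
$$r_b=\frac1n\sum_{j\in U}\mathbf B_{by_j}.$$
A fresh node of type $b$ has $r_b$ neighbors in $U$ in expectation. Call a choice $(c,\theta)$ *good* if $|r_b-\theta|\ge\kappa$ for all $b$, and the set $\{b:r_b>\theta\}$ is $S_{\rm KS}$-measurable but not $R$-measurable.

**Lemma B.1 (Clusters).** *For every $\delta'>0$ there are $L,\kappa,\gamma,n_0>0$ such that the following holds for $n\ge n_0$. Let $R$ be strictly coarser than $S_{\rm KS}$, and let $\hat s$ be a fixed map with $\mathbb P(\hat s(T)\ne R(y))\le\gamma$. Then Step 1 admits a good choice with probability at least $1-\delta'$, and it takes polynomial time.*

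**Lemma B.2 (Targets).** *For every $\kappa>0$ there is $\eta>0$ such that the following holds. Condition on $U$ and the types in $V_0$, and suppose $|r_b-\theta|\ge\kappa$ for all $b$. The examples that Step 2 produces from a fresh batch are jointly within total variation $o(1)$ of independent examples as in Assumption 4.1, for $E=\{b:r_b>\theta\}$. The bound is uniform in $\mathcal D$, $\theta$ and the conditioning.*

Apply the lemmas with $\delta'=2^{-q^2-1}\delta$, and put $\varepsilon_0=\gamma/q$. Take $C$ so large that $n\ge n_0$, each half batch has at least $m$ nodes, and the $o(1)$ terms below total at most $\delta/2$.

We follow one run. In round $t$ it selects a good choice by a fixed rule and takes $E_t=\{b:r_b>\theta\}$. It fails if there is no good choice. This rule uses the hidden types, which is harmless because the algorithm executes every run.

The selection is made before $V_t$ and its edges are inspected. By Lemma B.2, the conditional law of $h_t$ given the past is within $o(1)$ of the output law of $\mathcal L_{E_t}$ on ideal examples.

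For all $t$ and $E$, let $H_{t,E}$ be an output of $\mathcal L_E$ on ideal examples. Take these outputs independent of each other, of the data on $V_0$, and of the randomness in Step 1. At a total variation cost of $o(1)$, we may replace every $h_t$ by $H_{t,E_t}$.

Since $E_t$ is independent of $(H_{t,E})_E$, each selected classifier has error greater than $\varepsilon$ with probability at most $\delta$.

For a *fixed* sequence $E_1,\dots,E_{t-1}$, the predictor built from $H_{1,E_1},\dots,H_{t-1,E_{t-1}}$ is independent of the data on $V_0$. If these classifiers are accurate, its error is at most $q\varepsilon\le\gamma$, so Lemma B.1 applies. There are at most $2^{q^2}$ such sequences. Hence the probability that some accurate sequence with $R\ne S_{\rm KS}$ has no good choice is at most $\delta/2$.

Outside events of total probability at most $q\delta$, every round strictly refines $R$ and keeps its classes $S_{\rm KS}$-measurable. The run therefore reaches $S_{\rm KS}$ within $q-1$ rounds. Its final predictor is a function of $\Phi$ and has error at most $q\varepsilon$. ∎

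## C Proof of Proposition 3.2

For equitable $R$ with $\rho(R)>1$, let $\mathcal E_R$ be the span of the eigenfunctions of $\mathbf K_R$ with eigenvalue $\pm\rho(R)$. For $\varphi\in\mathcal E_R$, extend $\varphi(\cdot,c)$ by zero outside $R(c)$. Since $\varphi$ lies in the range of $\mathbf K_R$, equitability gives
$$\sum_a\pi_a\varphi(a,c)=0\qquad\text{for all }c.\tag{2}$$

**Lemma C.1.** *Let $R$ be equitable.*

*(i) Give triples from a common class $s$ the measure $\pi_s\pi(a|s)\pi(a'|s)\pi(a''|s)$. The operator on triples with kernel $\mathbf B_{ab}\Delta_{a'b'}\Delta_{a''b''}$ has norm at most $\rho(R)$.*

*(ii) Suppose $\rho(R)>1$ and a stable partition $S$ refines $R$. Then every $\varphi\in\mathcal E_R$ is $S$-measurable in each argument.*

*Proof.* For classes $s,s'$, define matrices indexed by $a\in s$ and $b\in s'$:
$$\mathbf D_{ss'}=\big(\Delta_{ab}\,\pi(b|s')\big),\qquad \mathbf P_{ss'}=\big((1+\Delta_{ab})\,\pi(b|s')\big).$$
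By equitability, $\mathbf P_{ss'}$ is stochastic.

Let $\mathbf s=(s_1,\dots,s_p)$ be a cyclic sequence of classes, with $p$ even. Write $\mathbf D_{\mathbf s}$ and $\mathbf P_{\mathbf s}$ for the products around the cycle, and put $w(\mathbf s)=\prod_i\pi_{s_i}\mathbf B^R_{s_is_{i+1}}$. Expanding the trace gives
$$\operatorname{tr}\mathbf K_R^p=\sum_{\mathbf s}w(\mathbf s)(\operatorname{tr}\mathbf D_{\mathbf s})^2.\tag{3}$$
All eigenvalues of $\mathbf P_{\mathbf s}$ have modulus at most one. So its trace on any invariant subspace is at most $q$.

(i) The trace of the $p$th power of this self-adjoint operator is
$$\sum_{\mathbf s}w(\mathbf s)\operatorname{tr}\mathbf P_{\mathbf s}\,(\operatorname{tr}\mathbf D_{\mathbf s})^2\le q\operatorname{tr}\mathbf K_R^p.$$
Take $p$th roots and let $p\to\infty$.

(ii) Let $\mathcal F_0\subseteq L^2(\pi)$ be the $S$-measurable functions, and let $\mathcal F_1=\mathcal F_0^\perp$. Both spaces are invariant under $\mathbf M$, and under restriction to or averaging over classes of $R$ or $S$. Thus each $\mathbf D_{ss'}$ splits as $\mathbf D^0_{ss'}\oplus\mathbf D^1_{ss'}$.

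The $(s,s')$ block of $\mathbf K_R$ is $\pi_{s'}\mathbf B^R_{ss'}\mathbf D_{ss'}\otimes\mathbf D_{ss'}$. So $\mathbf K_R$ is an orthogonal sum of four self-adjoint operators $\mathbf K_{ij}$, $i,j\in\{0,1\}$, with
$$\operatorname{tr}\mathbf K_{ij}^p=\sum_{\mathbf s}w(\mathbf s)\operatorname{tr}\mathbf D^i_{\mathbf s}\operatorname{tr}\mathbf D^j_{\mathbf s}.\tag{4}$$

Let $\tau(\mathbf s)$ be the trace of $1_{s_1}\mathbf M\cdots1_{s_p}\mathbf M$ on $\mathcal F_1$, so that $\tau(\mathbf s)=w(\mathbf s)\operatorname{tr}\mathbf D^1_{\mathbf s}$. Define $w(\boldsymbol\sigma)$ and $\tau(\boldsymbol\sigma)$ in the same way for cyclic sequences of $S$-classes. By (4), and by (3) applied to $S$,
$$\operatorname{tr}\mathbf K_{11}^p=\sum_{\mathbf s}\frac{\tau(\mathbf s)^2}{w(\mathbf s)},\qquad \operatorname{tr}\mathbf K_S^p=\sum_{\boldsymbol\sigma}\frac{\tau(\boldsymbol\sigma)^2}{w(\boldsymbol\sigma)}.$$
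Terms with $w=0$ have $\tau=0$ and are omitted.

Summing over the sequences with $\sigma_i\subseteq s_i$ for all $i$ gives
$$\sum_{\boldsymbol\sigma}\tau(\boldsymbol\sigma)=\tau(\mathbf s),\qquad \sum_{\boldsymbol\sigma}w(\boldsymbol\sigma)=w(\mathbf s)\operatorname{tr}_{\mathcal F_0}\mathbf P_{\mathbf s}\le q\,w(\mathbf s).$$
Cauchy–Schwarz now yields $\operatorname{tr}\mathbf K_{11}^p\le q\operatorname{tr}\mathbf K_S^p$, and hence $\|\mathbf K_{11}\|\le\rho(S)\le1$.

Applying Cauchy–Schwarz to (4) gives $\|\mathbf K_{01}\|,\|\mathbf K_{10}\|\le\sqrt{\rho(R)}<\rho(R)$. Therefore $\mathcal E_R$ lies in the $00$ block. ∎

We now prove the proposition. The partition into singletons is stable. Let $R$ be the finest common coarsening of all stable partitions. A function is $R$-measurable exactly when it is measurable for every stable partition, so $R$ is equitable.

Suppose $\rho(R)>1$, and take $0\ne\varphi\in\mathcal E_R$. By Lemma C.1(ii), each $\varphi(\cdot,c)$ is $R$-measurable. By (2) it is then zero, a contradiction. So $R$ is stable. ∎

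## D Proof of Lemma B.1

It suffices to find a constant $g>0$ and a choice of $c$ for which
$$\|r-r^\circ\|_\infty\le \frac{g}{4q},\tag{5}$$
where $r^\circ$ is $S_{\rm KS}$-measurable and takes two values at least $g$ apart on some $R$-class.

Indeed, between those two values there is an open interval of length $g/q$ containing no value of $r^\circ$. Its middle half contains no value of $r$. For any $\kappa\le g/(8q)$, that half contains a good threshold.

There are finitely many $R$. The argument below allows any sufficiently large $L$, followed by any sufficiently small $\kappa$ and $\gamma$, so common constants exist.

If $R$ is not equitable, choose a class $s$ for which $r^\circ=\mathbf M1_s$ is not R-measurable. This function is $S_{\rm KS}$-measurable because $S_{\rm KS}$ is equitable. For $c\in s$, the law of large numbers gives $r=r^\circ+O(\gamma)+o(1)$ with high probability. This proves (5).

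From now on $R$ is equitable and $\rho=\rho(R)>1$. Constants $C$ are uniform over all small $\gamma$ and all admissible $\hat s$ and $\mathcal D$.

**Transfer operators.** The states $\omega_j=(y_j,c_j)\in[q]^2$ are independent and identically distributed. Let $\nu$ be their law multiplied by $|V_0|/n$. Then $\nu=\mu+O(\gamma)$.

Given the types $a,b$ and guesses $a',b'$ at its ends, a factor of (1) has mean
$$n^{-1}(\mathbf B_{ab}-\mathbf B^R_{a'b'})\Delta_{a'b'}.$$
Let $\mathbf K_\nu$ be the operator on $L^2(\nu)$ whose kernel is $n$ times this mean, and let $\lambda=\|\mathbf K_\nu\|$. Under the identification $f\mapsto\sqrt\nu f$, it is a symmetric $q^2\times q^2$ matrix that depends continuously on $\nu$. At $\nu=\mu$ it is $\mathbf K_R$ padded with zeros.

Fix $\rho'\in(0,\rho)$ larger than the modulus of every eigenvalue of $\mathbf K_R$ other than $\pm\rho$. Let $\Pi_\nu$ be the spectral projection of $\mathbf K_\nu$ onto eigenvalues of modulus greater than $\rho'$. As $\gamma\to0$,
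$$\lambda\to\rho,\qquad \|\Pi_\nu\psi\|_{L^2(\nu)}\to0\quad\text{for every fixed }\psi:[q]^2\to\mathbb R\text{ with }\psi\perp_\mu\mathcal E_R.\tag{6}$$

An edge shared by two copies of (1), with guesses $a',b'$ and $a'',b''$, contributes the mean
$$n^{-1}\big(\mathbf B_{ab}+O(1/n)\big)\Delta_{a'b'}\Delta_{a''b''}.$$
The corresponding operator on triples converges, in the same matrix sense, to the one in Lemma C.1(i). For small $\gamma$ and large $n$, its norm is therefore at most $\vartheta\lambda^2$, where $\vartheta=\rho^{-1/2}<1$.

Both kernels are bounded. By Cauchy–Schwarz, the kernels of their $t$th powers are bounded pointwise by $C\lambda^t$ and $C(\vartheta\lambda^2)^t$, respectively.

**Pairs of paths.** View the sequences in (1) as paths in the complete graph on $V_0$. The *pattern* of a pair $(\alpha,\alpha')$ records which positions carry the same node.

The common vertices and edges form $p$ disjoint paths, some possibly single vertices, with $e$ edges in total. Each of these is specified by two starting positions, a length and an orientation. So at most $(2(\ell+1)^3)^p$ patterns have a given $p$. The union $\alpha\cup\alpha'$ has $2\ell+2-p-e$ vertices and $2\ell-e$ edges.

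Condition on the types and guesses at the ends of $\alpha$, of $\alpha'$ and of the common paths. Cutting at these vertices leaves at most $p$ shared segments and $2p+2$ unshared segments. Their contributions are conditionally independent.

Summed over its interior nodes, a segment of length $t$ contributes, in absolute value, at most $1/n$ times the pointwise bound for the appropriate $t$th power. The number of cut vertices minus the number of segments is $2-p$. Hence, for any function $f$ of the endpoint states with $|f|\le C$,
$$\Big|\sum_{(\alpha,\alpha')\text{ with a given pattern}}\mathbb E\big[f\,w(\alpha)w(\alpha')\big]\Big|\le C^{p+1}n^{2-p}\lambda^{2\ell}\vartheta^{e}.\tag{7}$$
Since $\ell=O(\log n)$, for fixed $p_0$ all patterns with $p\ge p_0$ together contribute $O(\ell^{3p_0}n^{2-p_0}\lambda^{2\ell})$.

**Three estimates.** Put $\bar{\mathbf W}=\lambda^{-\ell}\mathbf W$, which is symmetric. For a bounded function $\psi$ on $[q]^2$, write $\boldsymbol\psi=(\psi(\omega_j)/\sqrt n)_{j\in V_0}$.

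*(a) We have $\mathbb E\|\bar{\mathbf W}\|_F^2\le C$.*

Here the two paths have the same start and the same end. If $p=1$, they coincide, and (7) gives $Cn\vartheta^\ell\le C/n$. If $p=2$, the pattern is determined by the lengths $e_1,e_2$ of the common initial and final segments. These patterns contribute at most $C\sum_{e_1,e_2}\vartheta^{e_1+e_2}\le C$. Patterns with $p\ge3$ contribute $o(1)$.

*(b) Let $\psi_0$ be a unit eigenfunction of $\mathbf K_\nu$ with eigenvalue $\pm\lambda$. Then $\|\bar{\mathbf W}\boldsymbol\psi_0\|\ge1/C$ with probability $1-o(1)$.*

The eigenvalue equation defines $\psi_0$ on all states and shows that $\|\psi_0\|_\infty\le C$. Because $\ell$ is even, $\boldsymbol\psi_0^\top\bar{\mathbf W}\boldsymbol\psi_0$ has mean $1+o(1)$. In its second moment, disjoint pairs contribute $1+o(1)$, and the other pairs contribute $O(\ell^3/n)$. So it tends to one in probability, while $\|\boldsymbol\psi_0\|\le C$.

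*(c) For fixed $\psi$, we have $\mathbb E\|\bar{\mathbf W}\boldsymbol\psi\|^2\le C\|\Pi_\nu\psi\|^2+o(1)$.*

Here the paths have a common start, and the sum carries a factor $1/n$. Patterns with $p\ge2$, and the pattern $\alpha=\alpha'$, contribute $o(1)$. In the remaining patterns, the paths share their first $e<\ell$ edges and never meet again.

Integrate over both tails, including their ends. The contribution is at most
$$C\vartheta^e\lambda^{-2(\ell-e)}\|\mathbf K_\nu^{\ell-e}\psi\|_\infty^2\le C\vartheta^e\Big(\|\Pi_\nu\psi\|^2+(\rho'/\lambda)^{2(\ell-e)}\Big).$$
Summing over $e$ proves (c), since $\rho'/\lambda$ is bounded away from one.

**The type profile.** Let $\tilde v=\sqrt n\,\bar{\mathbf W}\mathbf g$ with $\mathbf g$ standard Gaussian. Define its *profile* by
$$\bar v(\omega)=\frac1n\sum_{j:\,\omega_j=\omega}\tilde v_j.$$
Given everything except $\mathbf g$, the sum $\sum_\omega\bar v(\omega)\psi(\omega)$ is centered Gaussian with variance $\|\bar{\mathbf W}\boldsymbol\psi\|^2$.

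By (a), Markov's inequality, (b) and Gaussian anticoncentration, there is $C_1=C_1(\delta')$ such that
$$C_1^{-1}\le\|\bar v\|_1\le\|\tilde v\|/\sqrt n\le C_1$$
with probability at least $1-\delta'/3$.

The functions $\psi$ in (6) form the Euclidean orthogonal complement of $\{\mu\varphi:\varphi\in\mathcal E_R\}$. Apply (c) and (6) to a basis of this complement. For any $\zeta>0$, if $\gamma$ is small and $n$ is large, then with probability at least $1-\delta'/3$ the profile is within $\zeta$ of some $\mu\varphi$.

Rescaling $\tilde v$ to squared norm $n$ multiplies it by a factor in $[C_1^{-1},C_1]$. Clipping then changes the profile by at most $n^{-1}\sum_j\tilde v_j^2/L=1/L$ in $\ell^1$. Thus the vector $v$ of Step 1 has profile
$$\mu\varphi+O(\zeta+1/L),\qquad\varphi\in\mathcal E_R,\quad\|\varphi\|\ge c_1.\tag{8}$$
For small $\zeta$, both $c_1>0$ and the implied constant depend only on $(\pi,\mathbf B,\delta')$.

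**The rates.** Define
$$f_c(b)=\sum_a\mathbf B_{ba}\,\mu(a,c)\varphi(a,c)=\pi(c|R(c))\,\big(\mathbf M\varphi(\cdot,c)\big)(b).$$
By Lemma C.1(ii), $f_c$ is $S_{\rm KS}$-measurable. By (2) and equitability of $R$, it has mean zero on every $R$-class. Equation (2) also gives
$$(\mathbf K_R\varphi)(b,b')=\sum_c\Delta_{b'c}f_c(b).$$
Since $\|\mathbf K_R\varphi\|=\rho\|\varphi\|$, some $c$ satisfies $\|f_c\|_\infty\ge c_2$, where $c_2=c_1/C$. Having mean zero on each class, this $f_c$ varies by at least $c_2$ on some $R$-class.

By (8) and Hoeffding's inequality, with high probability the cluster for this $c$ has rates
$$r=\frac{|V_0|}{2n}\mathbf M1+\frac{f_c+O(\zeta+1/L)}{2L}+o(1).$$
The first term is $R$-measurable. Choose $L$ large and $\zeta$ small, and then choose $\gamma$ small. This gives (5) with $g=c_2/(2L)$.

**Running time.** We use color coding (Alon et al., 1995), as do Hopkins & Steurer (2017). Color $V_0$ randomly with $\ell+1$ colors. A given path receives distinct colors with a known probability, which is at least $e^{-\ell-1}$.

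Dynamic programming over the current node, its guess and the set of used colors sums (1) over such paths in polynomial time. Dividing by the probability above gives an unbiased estimate of $\mathbf W$.

Also, $\mathbb E\sum_\alpha|w(\alpha)|\le nC^\ell=n^{O(1)}$. Averaging over polynomially many colorings therefore gives entrywise error $n^{-3}$ with high probability. This changes (8) by $o(1)$. ∎

## E Proof of Lemma B.2

We estimate the rates roughly, then use a polynomial that is insensitive to the estimation error. Wu & Yang (2020) use moments and Hermite interpolation in a related way for Gaussian mixtures.

Given $T_i$ and $y_i=b$, the count $N_i$ is a sum of independent Bernoulli variables. Their means are $O(1/n)$ and total $r_b$. So its $j$th factorial moment is $r_b^j+O(1/n)$ for fixed $j$. By Le Cam's inequality, its law is within $O(1/n)$ of $\mathrm{Poi}(r_b)$ in total variation.

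Let $\hat m_j$, $0\le j\le2q$, be the empirical factorial moments on the first half of the batch. By Chebyshev's inequality, with probability $1-o(1)$ each $\hat m_j$ is within $n^{-1/3}$ of $\sum_b\pi_br_b^j$.

Put $J=[0,\max\mathbf B]\setminus(\theta-\kappa,\theta+\kappa)$. Consider the polynomials
$$G(x)=\prod_{b=1}^q(x-x_b)^2=\sum_jG_jx^j$$
whose roots lie in a $1/n$-net of $J$. Choose one that minimizes $\sum_jG_j\hat m_j$.

This objective is uniformly within $O(n^{-1/3})$ of $\sum_b\pi_bG(r_b)$. The latter is $O(n^{-2})$ when the roots are the net points nearest to the rates. Since $G\ge0$, the minimizer satisfies $G(r_b)=O(n^{-1/3})$ for every $b$. Hence $Q=G^3$ satisfies $Q(r_b)=O(1/n)$.

The function $f(x)=e^x\operatorname{sign}(\operatorname{Re}x-\theta)$ is analytic near the closed complex $\kappa/2$-neighborhood of $J$. Integrating over the boundary of that neighborhood, define
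$$P(x)=\frac1{2\pi \mathrm i}\oint\frac{f(z)\,(Q(z)-Q(x))}{Q(z)\,(z-x)}\,dz.$$
This is a real polynomial of degree less than $6q$. On the contour, $|Q|\ge(\kappa/2)^{6q}$, so its coefficients $P_j$ are bounded in terms of $\kappa$, $q$ and $\mathbf B$. By Cauchy's formula,
$$f(r_b)-P(r_b)=\frac{Q(r_b)}{2\pi \mathrm i}\oint\frac{f(z)\,dz}{Q(z)(z-r_b)}=O(1/n).$$

Choose a constant $\eta\le1/4$ small enough that $\eta\,j!\,|P_j|\le1/2$ always holds. Define
$$F(j)=\tfrac12+\eta\,j!\,P_j,$$
where $P_j=0$ for $j\ge6q$. Then
$$\mathbb E[F(N_i)\mid T_i,\,y_i=b]=\tfrac12+\eta e^{-r_b}P(r_b)+O(1/n)=\tfrac12+\eta\operatorname{sign}(r_b-\theta)+O(1/n).$$

Given the first half of the batch, the examples in the second half are independent. Each has Kullback–Leibler divergence $O(n^{-2})$ from an ideal example. Pinsker's inequality bounds their joint total variation distance by $O(n^{-1/2})$. ∎

## F Proofs of Proposition 4.3 and Theorem 4.4

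**The sets $I_a$.** Use Gaussian quantile coordinates in $(0,1)$, and fix a small $\zeta>0$. Give all but one type of $\sigma$ disjoint shells of the required lengths, symmetric about $\frac12-\zeta$. Give the last type the remainder.

The quantile function is increasing and odd about $\frac12$, so each shell has negative first moment. The first moments sum to zero. Hence every nonempty proper subfamily has a nonzero total.

**Proof of Proposition 4.3.** If $E$ is $S$-measurable, then $1_E(y)$ can be read from $T$. Otherwise $E$ splits some class $\sigma$, and
$$\mathbb E[1_E(y)z\mid\sigma]=c_Eu,\qquad c_E\ne0.\tag{9}$$
For a noisy example $((\sigma',z),x)$, the vector $(2x-1)1\{\sigma'=\sigma\}z$ has mean $4\eta\pi_\sigma c_Eu$ and sub-Gaussian coordinates. Average it over $O(\eta^{-2}k\log(k/\delta))$ examples. With probability at least $1-\delta$, the $k$ coordinates of largest absolute value are the support of $u$. This determines the type of every attribute. ∎

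We record three facts for the lower bounds.

*Decoding.* Suppose $h$ predicts $1_E(y)$ with error at most $\varepsilon_1$. Let $\hat u(h)$ be the unit vector in the direction of $\mathbb E[h(\sigma,z)z]/c_E$. By (9) and Bessel's inequality,
$$\|\hat u(h)-u\|\le C\sqrt{\varepsilon_1}.\tag{10}$$

*Overlaps.* For independent $u,u'$, we have $\langle u,u'\rangle=Z/k$, where $Z$ is the size of the common support. The $j$th factorial moment of $Z$ is at most $k^{-j}$. Bounding the number of partitions of a $j$-element set by $j^j$ gives
$$\mathbb P(Z\ge j)\le k^{-j},\qquad \mathbb EZ^j\le j^j.\tag{11}$$

*Correlations.* Given $y=a$, the density of $z$ relative to the Gaussian is $\Lambda_a^u(z)=1\{\langle u,z\rangle\in I_a\}/\pi(a|S(a))$. For $a,a'$ in one class, put
$$\Gamma(a,a')=\mathbb E_z[\Lambda_a^u\Lambda_{a'}^{u'}]-1.$$
Averaging either argument over its class gives zero. Expanding the two densities in Hermite polynomials gives
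$$|\Gamma|\le C\langle u,u'\rangle=CZ/k.\tag{12}$$

**Proof of Theorem 4.4.** We use the correlation method of Feldman et al. (2017). Let $P_u$ be the law of the observed forest. Let $P_0$ be the law obtained by replacing all vectors $z_i$ with independent Gaussians.

By equitability, the number of children in each class depends only on the parent's class. Given the shape and the classes, the types follow Markov transitions $\mathbf P_{\sigma\sigma'}$, which carry $\pi(\cdot|\sigma)$ to $\pi(\cdot|\sigma')$. So each $y_i$ has conditional law $\pi(\cdot|\sigma_i)$.

Take two conditionally independent type assignments $y,y'$. Then
$$\chi(u,u'):=\mathbb E_{P_0}\Big[\frac{dP_u}{dP_0}\frac{dP_{u'}}{dP_0}\Big]-1=\mathbb E\prod_i\big(1+\Gamma(y_i,y_i')\big)-1.$$
The terms linear in $\Gamma$ vanish. The size $N$ of a fixed-depth Poisson forest has all exponential moments, because its generating function is a finite composition of entire functions. So (12) gives
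$$|\chi(u,u')|\le(Z/k)^2\,\mathbb E(1+C)^N\le C'(Z/k)^2.$$

Fix a query $f$. Let $\mathcal U=\{u:\mathbb E_{P_u}f-\mathbb E_{P_0}f>n^{-1/2}\}$ have prior probability $p$, and put $j=\lceil k^{\xi/3}\rceil$. By Cauchy–Schwarz and (11),
$$\frac{p^2}n\le\mathbb E\big[1_{\mathcal U}(u)1_{\mathcal U}(u')\chi(u,u')\big]\le C'\Big(\frac{p^2j^2}{k^2}+k^{-j}\Big).$$
Since $nj^2/k^2\to0$, we get $p=O(k^{1-j/2})$. The same bound holds for $-f$.

Fix the learner's randomness, and consider the queries it makes when every answer is the expectation under $P_0$. By a union bound, all these answers are valid with probability $1-o(1)$ over $u$.

The encoder they produce does not depend on $u$, and it has boundedly many Boolean functions $h$. For each of them,
$$\mathbb E\langle\hat u(h),u\rangle^2\le\|\mathbb Euu^\top\|_F=(\mathbb EZ^2)^{1/2}/k\le2/k.$$
For small $\varepsilon_1$, the bound (10) therefore holds with probability $o(1)$. ∎

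## G Proof of Theorem 4.5

**Part (i).** Put $D=\lfloor n^{\xi/10}\rfloor$. The classes $(\sigma_i)$ have the same law under $\mathbb P$ and $\mathbb Q$. Given the classes, $\mathbb Q$ is a product measure. Given also $u$ and the types, so is $\mathbb P$.

Expand the likelihood ratio into products of centered one-variable likelihood ratios. Products over different sets of variables are orthogonal. The projection onto degree at most $D$ therefore has squared norm
$$\Sigma=\sum_{|H|+|Y|\le D}\mathbb E\Big[\prod_{ij\in H}\frac{\mathbf K'(\omega_i,\omega_j)}n\prod_{i\in Y}\Gamma(\omega_i)\Big].$$
Here $H$ is a set of node pairs and $Y$ is a set of *marked* nodes. The states $\omega_i=(y_i,y_i')$ are independent with law $\mu$, and independent of $(u,u')$. The kernel $\mathbf K'$ is $\mathbf K_S/(1-\mathbf B^S/n)$, with entrywise division. By Cauchy–Schwarz, it suffices to show that $\Sigma=O(1)$.

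The function $\Gamma$ integrates to zero. By equitability, so does $\mathbf K'(\omega,\cdot)$. Hence a term vanishes if it has an isolated marked node or an unmarked node of degree one.

Call a node *special* if it is marked or has degree at least three in $H$. A surviving term consists of cycles with no special nodes, together with segments whose ends are special and whose interior nodes are not. A segment may begin and end at the same node.

For large $n$ we have $(1+\beta)\|\mathbf K'\|\le\rho_1$ for a constant $\rho_1<1$. Cycles of length $t$ have total absolute weight at most $q^2\rho_1^t$. All collections of such cycles therefore contribute a factor of at most $\exp(q^2\sum_t\rho_1^t)=O(1)$.

Now condition on the states of the special nodes. Summed over its interior nodes, a segment of length $t$ has absolute weight at most $C\rho_1^t/n$. Summed also over $t$, it has weight at most $C/n$.

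Suppose there are $w$ marked nodes, $b$ other special nodes and $e$ segments. Then $w+b\le D$, and counting degrees gives $2e\ge w+3b$. There are at most $(2n)^{w+b}$ choices of special nodes and at most $D^{2e}$ choices of segment ends. By (11) and (12), these terms contribute at most
$$(2n)^{w+b}\Big(\frac{CD^2}{n}\Big)^{e}\Big(\frac{CD}{k}\Big)^{w}.$$

Put $x=e-b-w/2\in\frac12\mathbb Z$. Then $0\le b\le2x$ and $e\le3x+w/2$. Consequently,
$$\Sigma\le C\sum_{x\in\frac12\mathbb Z_{\ge0}}\ \sum_{w\ge0}(2x+1)\Big(\frac{CD^6}{n}\Big)^{x}\Big(\frac{CD^2\sqrt n}{k}\Big)^{w}.$$
Finally, $D^6/n\le n^{-2/5}$ and $D^2\sqrt n/k\le k^{-\xi/10}$. Both tend to zero, so $\Sigma=O(1)$.

**Part (ii).** If $\mathbf B=\mathbf B^S$, the data are independent of $u$. The last step of Appendix F then gives $p=o(1)$, and the test that always rejects suffices.

Otherwise there is a function $\psi$ with mean zero on each $S$-class and $\mathbf M\psi\ne0$. Run the algorithm on the first $n$ nodes. For each Boolean function $h$ of its encoder, approximate $\hat u(h)$ by a unit vector $\hat u$, using polynomially many synthetic Gaussian inputs.

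Assign each remaining node $i$ the type $\hat y_i$ obtained by using $\hat u$ in place of $u$. Compute
$$X_h=\frac1n\sum_{i,j,l}\mathbf A_{il}\mathbf A_{lj}\,\psi(\hat y_i)\psi(\hat y_j),$$
where $i,j,l$ range over distinct remaining nodes.

Condition on $u$ and $\hat u$. Under either law, $\operatorname{Var}X_h=O(1/n)$. Indeed, vertex-disjoint summands are independent, and two overlapping summands span a connected graph, which has $O(n)$ copies in expectation.

Under $\mathbb Q$, given the classes, the variables $\psi(\hat y_i)$ are centered, mutually independent and independent of the graph. So $\mathbb EX_h=0$. Under $\mathbb P$,
$$\mathbb EX_h=\beta^3\|\mathbf M\psi'\|_{L^2(\pi)}^2+o(1),\qquad\psi'(a)=\mathbb E[\psi(\hat y)\mid y=a].$$

Suppose $h$ predicts $1_E(y)$ with error at most $\varepsilon_1$. Each $I_a$ is a finite union of intervals, so (10) shows that $\psi'\to\psi$ as $\varepsilon_1\to0$, uniformly in $k$. For small $\varepsilon_1$ and large $n$, it follows that $\mathbb EX_h\ge\frac12\beta^3\|\mathbf M\psi\|^2$.

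Accept if some $X_h$ exceeds $\frac14\beta^3\|\mathbf M\psi\|^2$. Chebyshev's inequality and a union bound over the boundedly many $h$ give both claimed probabilities. ∎
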